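# The exact exponent of generic solution counting in valuation-based systems over selective semirings

Claude

*Autonomous unpublished manuscript*

## Abstract

Join tree algorithms optimize a product of valuations over any commutative selective semiring at a cost governed by treewidth. Roca-Lacostena, Cerquides and Pouly proved that all solutions are obtained if the semiring is weakly multiplicatively cancellative, that is, if $ac=bc\neq0$ implies $a=b$. Their necessary conditions concern particular algorithms, and leave open what other generic algorithms could achieve.

We show that the treewidth bound is lost once the conclusion $a=b$ is weakened to $a^2=b^2$. Fix any list of scopes on $n$ variables with $d$ values each. Let $\kappa\ge n/2$ be the least integer such that the scopes can be split into two groups, each involving at most $\kappa$ variables. Every generic (black-box) algorithm that determines or counts the solutions over these semirings needs $\Omega(d^\kappa)$ comparisons, even if it is randomized. Conversely, $O(d^\kappa\log d)$ operations suffice over all commutative selective semirings. The cost is exponential in $n$ already for unary factors on Boolean variables. We also construct one semiring with polynomial-time operations over which, assuming the Strong Exponential Time Hypothesis, no counting algorithm improves the exponent $\kappa$ when each scope has fewer than $\kappa$ variables.

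## 1 Introduction

Non-serial dynamic programming [5] optimizes a function of many variables by exploiting its factorization into functions of few variables. Shenoy [17] gave axioms for the method, and Pouly and Kohlas [15] developed them into generic algorithms for constructing solutions. For optimization problems these algorithms access the values only through the operations of a commutative selective semiring.

Roca-Lacostena, Cerquides and Pouly [16] corrected this theory and showed that finding one solution and finding all of them require different hypotheses. One solution can always be found. The algorithm Extend-To-Subtree finds all solutions of every non-null product exactly when the semiring is weakly multiplicatively cancellative. For Extend-To-Global-Projection they gave a sufficient condition and a weaker necessary one, called being square ordered. Such results tell us when two specific algorithms fail. They do not exclude a third generic algorithm, of comparable cost, that works for all square ordered semirings or even for all selective ones.

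Later work makes such an algorithm plausible. On join trees of bounded width, tuples can be listed in order of value with polynomial delay over any commutative selective semiring [18]. Marinescu and Dechter [14] count the optimal solutions of real-valued models within the treewidth bound. Baril, Couceiro and Lagerkvist [4] count solutions of minimum cost by means of a product of semirings.

A second line of research studies the comparison of sums with a threshold, which corresponds to the non-cancellative semiring of truncated addition. Its basic tool is the meet-in-the-middle method of Horowitz and Sahni [11]. Abo Khamis et al. [1] extended the method to hypergraphs, and argued from the $k$-SUM hypothesis that their exponent is optimal for $k$ unary factors. That hypothesis has since been refuted for odd $k$ [3, 6]. Erickson [9] proved an unconditional $\Omega(d^{\lceil k/2\rceil})$ bound for $k$-SUM on $d$ numbers when each query involves at most $k$ of them, and Ailon and Chazelle [2] obtained weaker bounds for somewhat larger queries.

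A generic algorithm, however, may compare two arbitrary products. When two sums may be compared, Kane, Lovett and Moran [13] solve $k$-SUM with $O(kd\log^2d)$ queries. Hence the known bounds for numbers do not answer our question. Neither do the bounds of Deep and Koutris [7], whose black-box ranking functions need not come from a semiring.

In this paper we determine the exponent of the best generic algorithm for every list of scopes. We call a semiring *cancellative up to squares* if $ac=bc\ne0$ implies $a^2=b^2$. This condition lies between weak multiplicative cancellativity and being square ordered. For fixed scopes and domain size $d$, determining or counting the solutions generically over these semirings takes $d^\kappa$ operations, up to a factor $O(\log d)$. Here $\kappa$ is the exponent of meet-in-the-middle. It is at least half the number of variables, however small the treewidth.

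We add two results. The first concerns Boolean variables. With $n$ unary factors, $\Omega((2/\sqrt3)^n/n)$ comparisons are needed, and for chains of logarithmic width the cost is $2^{n/2}$ up to polynomial factors. The second removes the black-box restriction. Over one explicit semiring, counting with an exponent below $\kappa$, for any fixed scopes of size less than $\kappa$, would refute the Strong Exponential Time Hypothesis (SETH) [12]. All our bounds concern the solution set as a whole, so they are compatible with listing solutions with small delay.

Section 2 recalls the setting and defines generic algorithms. Section 3 gives the upper bound, which adapts [1, 11]. Section 4 contains the main construction, which hides independent bits in the order of a semiring. Section 5 derives the lower bounds for generic algorithms, and Section 6 treats the explicit semiring. Section 7 concludes.

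## 2 Background

We first fix notation for optimization problems. We then introduce the semiring conditions and the model of computation.

### 2.1 Optimization problems

Let $V=\{1,\dots,n\}$, $n\geq1$, be a set of variables. Variable $i$ ranges over a finite non-empty set $D_i$ of integers. For $X\subseteq V$ we write $\Omega_X=\prod_{i\in X}D_i$, and $\mathbf x^{\downarrow X}$ for the restriction of a tuple to $X$. The set $\Omega_\emptyset$ has one element.

A semiring is *selective* if $a+b\in\{a,b\}$ for all $a,b$. A commutative selective semiring is the same thing as a commutative monoid with a total order, such that $a\le b$ implies $ac\le bc$ and there is a least element $0$, which is absorbing. Addition is the maximum. From now on, *all semirings are commutative and selective*.

**Definition 1.** A *scheme* $H$ consists of the domains $D_i$ and a list of non-empty *scopes* $X_1,\dots,X_m$ whose union is $V$. An *instance* of $H$ over a semiring $R$ is a list of tables $\phi_j:\Omega_{X_j}\to R$. Its product and its solution set are
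$$\phi(\mathbf x)=\prod_{j=1}^m\phi_j(\mathbf x^{\downarrow X_j}),\qquad c_\phi=\{\mathbf x\in\Omega_V:\phi(\mathbf x)=\max\phi\}.$$
The *complete solution finding problem* (complete SFP) asks for $c_\phi$. The *counting problem* asks for $|c_\phi|$.

### 2.2 Conditions on the semiring

The first and third of the following conditions come from [16].

**Definition 2.** A semiring is

1. *weakly multiplicatively cancellative* if $ac=bc\ne0$ implies $a=b$;
2. *cancellative up to squares* if $ac=bc\ne0$ implies $a^2=b^2$;
3. *square ordered* if $a^2=ba$ implies $b^2\ge a^2$.

**Proposition 1.** *Each of these conditions implies the next.*

*Proof.* The first implication is immediate. For the second, let $a^2=ba$. If $a^2=0$, then $b^2\ge a^2$ because $0$ is least. Otherwise condition 2 with $c=a$ gives $b^2=a^2$. ∎

### 2.3 Generic algorithms

**Definition 3.** A *generic algorithm* for a scheme $H$ keeps semiring elements in registers, which initially hold $0$, $1$ and the table entries. It accesses them through two *semiring operations*:

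- multiplying two registers and storing the result;
- comparing two registers, with outcome $<$, $=$ or $>$.

All other computation is free, including writing the output. The algorithm may depend arbitrarily on $H$ and may use random bits. It is *correct* on a class of semirings if, on each instance over each semiring of the class, its answer is right with probability at least $2/3$. Operations are counted in the worst case.

An addition can be replaced by one comparison, so the definition covers the optimization algorithms of [15, 16]. An algorithm for the complete SFP also counts the solutions with no further semiring operations.

Suppose that all domains have size $d$ and that $H$ has treewidth $\mathrm{tw}$. Over weakly multiplicatively cancellative semirings, the results of [16, Section 6.4] solve the complete SFP with
$$O\big((m+n)\,d^{\mathrm{tw}+1}\big)\tag{1}$$
semiring operations. These are spent on the Collect algorithm and on tabulating the extension sets at each node. We will compare our bounds with (1).

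## 3 An upper bound for all selective semirings

This section introduces the parameter that replaces treewidth, together with an algorithm whose cost it governs.

For $S\subseteq\{1,\dots,m\}$, let $X_S=\bigcup_{j\in S}X_j$ and let $\bar S$ be the complement of $S$.

**Definition 4.** The *split size* and the *split width* of $H$ are
$$\tau=\min_S\max\{|\Omega_{X_S}|,|\Omega_{X_{\bar S}}|\},\qquad\kappa=\min_S\max\{|X_S|,|X_{\bar S}|\}.$$
Two sets $A,B\subseteq V$ are *separated* if no scope meets both.

Since the scopes cover $V$, separated sets are disjoint and $\kappa\ge n/2$. If all domains have size $d$, then $\tau=d^\kappa$.

**Lemma 1.** *With both maxima taken over separated pairs $(A,B)$,*
$$\max\min\{|\Omega_A|,|\Omega_B|\}=|\Omega_V|/\tau,\qquad\max\min\{|A|,|B|\}=n-\kappa.$$

*Proof.* Given separated sets $A$ and $B$, let $S=\{j:X_j\cap A\ne\emptyset\}$. Then $X_S\subseteq V\setminus B$ and $X_{\bar S}\subseteq V\setminus A$, which proves $\le$ in both equations. Conversely, for every $S$ the sets $V\setminus X_S$ and $V\setminus X_{\bar S}$ are separated, which proves $\ge$. ∎

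**Algorithm 1** (Split-And-Sort).

1. Choose $S$ attaining $\tau$. Tabulate $\xi_1=\prod_{j\in S}\phi_j$ and $\xi_2=\prod_{j\in\bar S}\phi_j$. Let $Z=X_S\cap X_{\bar S}$.
2. For each $\mathbf z\in\Omega_Z$, sort the entries of $\xi_1$ at the tuples extending $\mathbf z$ as $a^{\mathbf z}_1\ge a^{\mathbf z}_2\ge\cdots$. Sort those of $\xi_2$ as $b^{\mathbf z}_1\ge b^{\mathbf z}_2\ge\cdots$.
3. Compute $M=\max_{\mathbf z}a^{\mathbf z}_1b^{\mathbf z}_1$.
4. For each $\mathbf z$ and $i$, find the largest $j$ with $a^{\mathbf z}_ib^{\mathbf z}_j=M$. Call it $J(\mathbf z,i)$, and put $J(\mathbf z,i)=0$ if there is none.

**Theorem 1.** *Over every semiring, Split-And-Sort determines $c_\phi$ with $O(\tau(m+\log\tau))$ semiring operations.*

*Proof.* The tuples of $\Omega_V$ correspond bijectively to the triples $(\mathbf z,i,j)$, and such a triple has value $a_i^{\mathbf z}b_j^{\mathbf z}$. This value is non-increasing in $i$ and in $j$. Hence $M=\max\phi$, and the solutions are the triples with $j\le J(\mathbf z,i)$.

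Moreover, $J(\mathbf z,i)$ is non-increasing in $i$. Step 4 therefore needs only one pass through each pair of lists. The lists have total length at most $2\tau$. Steps 1 and 2 cost $O(m\tau)$ and $O(\tau\log\tau)$, and the other two steps cost $O(\tau)$. ∎

## 4 Semirings with prescribed solutions

We now build the hard instances. We first show that it is enough to order, in a monotone way, the products that use at most one entry of each table. We then construct such orders in which many tuples can be made solutions or non-solutions independently, while any comparison reveals the status of at most two of them.

### 4.1 From rankings to semirings

We use the standard presentation of a totally ordered monoid as a quotient of a free one; see [10].

Let $I$ be a totally ordered set and let $E_j$, $j\in I$, be pairwise disjoint sets of *letters*. A *monomial* is an element of the free commutative monoid on all the letters. The *degree* of a monomial $p$ is the vector $\deg p\in\mathbb N^I$ whose $j$-th coordinate counts the letters of $p$ from $E_j$, with multiplicity. Its *length* $|p|$ is the sum of these coordinates. We call $p$ *multilinear* if no coordinate exceeds $1$.

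We order degrees first by length and then lexicographically. This order is total, and adding a degree to both sides preserves strict inequalities.

**Definition 5.** A *ranking* gives a total preorder $\preceq$ on the multilinear monomials of each degree, such that
$$p\preceq q\ \Longrightarrow\ pu\preceq qu\qquad\text{whenever }pu\text{ is multilinear.}\tag{2}$$

Fix a ranking and a bound $K\in\{1,2,\dots,\infty\}$. Adjoin an absorbing symbol $0$ to the monomials, and define a total preorder on the resulting monoid as follows.

- The lowest class consists of $0$ and all monomials longer than $K$.
- Of two remaining monomials with different degrees, the one of larger degree is strictly lower.
- Two remaining monomials of the same degree are compared by the ranking if they are multilinear. Otherwise they are equivalent.

**Lemma 2.** *The equivalence classes form a semiring that is cancellative up to squares. It is finite if $K$ and the number of letters are finite.*

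*Proof.* We show that $p\preceq q$ implies $pu\preceq qu$ for all $p,q,u$. This is clear if $pu$ is in the lowest class. Otherwise none of $p,q,u$ is in the lowest class, $\deg p\ge\deg q$, and $|qu|\le|pu|\le K$. If $\deg p>\deg q$, then $\deg pu>\deg qu$, as required. If the degrees are equal, then either $pu$ and $qu$ are not multilinear, and so are equivalent, or (2) applies.

Thus multiplication is well defined and monotone on the classes. The lowest class is absorbing, so we have a semiring. The finiteness claim is clear.

Suppose that $ac=bc\ne0$. Every non-zero class has a degree, and degrees add, so $\deg a=\deg b$. If this degree is zero, then $a=b=1$. Otherwise $a^2$ and $b^2$ are represented by monomials of the same degree that are not multilinear. Hence $a^2=b^2$. ∎

### 4.2 The planting lemma

Fix a scheme $H$. Take $I=\{1,\dots,m\}$, with one letter for each table entry:
$$E_j=\{e_{j,\mathbf z}:\mathbf z\in\Omega_{X_j}\}.$$
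A monomial is *full* if its degree is $(1,\dots,1)$. Each $\mathbf x\in\Omega_V$ gives the full monomial
$$e(\mathbf x)=\prod_{j=1}^m e_{j,\mathbf x^{\downarrow X_j}},$$
and the map $\mathbf x\mapsto e(\mathbf x)$ is injective. A full monomial need not have this form, because its letters may disagree on a shared variable. An algorithm can form such products, so we must order them as well.

A function $h:\Omega_V\to\mathbb Z^r$ is *additive* if $h(\mathbf x)=\sum_ih_i(x_i)$ for some functions $h_i:D_i\to\mathbb Z^r$. We allow $r=0$. Integer vectors are always ordered lexicographically. Let $\Delta(\mathbf x,\mathbf y)=\{i:x_i\ne y_i\}$.

**Definition 6.** A tuple $\mathbf x$ is *isolated* for $h$ if there are no tuples $\mathbf y,\mathbf z\ne\mathbf x$ such that $h(\mathbf y)=h(\mathbf z)=h(\mathbf x)$ and the sets $\Delta(\mathbf x,\mathbf y)$ and $\Delta(\mathbf x,\mathbf z)$ are separated.

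**Lemma 3** (Planting lemma). *Let $h$ be additive, let $t\in\mathbb Z^r$, and let $L\subseteq h^{-1}(t)$ consist of isolated tuples. There is a family of rankings $\preceq_G$, indexed by the non-empty sets $G\subseteq L$, with the following properties.*

1. *The tuples $\mathbf x$ that maximize $e(\mathbf x)$ under $\preceq_G$ are exactly those of $\{\mathbf x:h(\mathbf x)>t\}\cup G$.*
2. *For any two multilinear monomials of the same degree there is a set $P\subseteq L$, with $|P|\le2$ and independent of $G$, such that the outcome of their comparison depends only on $G\cap P$.*

*Proof.* The proof has four steps.

*Step 1: weights.* For each variable $i$, choose an index $o(i)$ with $i\in X_{o(i)}$. To a full monomial $\prod_je_{j,\mathbf z_j}$ we associate the integer vector that consists of
$$\sum_ih_i\big(\mathbf z_{o(i)}(i)\big),$$
followed, in a fixed order, by the differences
$$\mathbf z_j(i)-\mathbf z_{o(i)}(i)\qquad(i\in X_j,\ j\ne o(i)).$$
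Each coordinate is a sum of terms that depend on one letter each. Collecting the terms of each letter defines a *weight* $w$ on all monomials, with $w(pq)=w(p)+w(q)$, which takes the stated value on full monomials.

Put $T=(t,\mathbf 0)$. We have $w(e(\mathbf x))=(h(\mathbf x),\mathbf 0)$. The differences vanish exactly when the letters agree on all shared variables. Therefore
$$\text{the full monomials of weight }T\text{ are the }e(\mathbf x)\text{ with }h(\mathbf x)=t.\tag{3}$$

*Step 2: ties.* Call two multilinear monomials *tied* if they are distinct and have the same degree and the same weight. A *complement* of $p$ is a monomial $v$ such that $pv$ is full and has weight $T$. Tied monomials have the same complements. We claim:

> (∗) If $p$ and $q$ are tied and $p$ divides $e(\mathbf x)$ for some $\mathbf x\in L$, then $p$ and $q$ have exactly one complement.

Write $e(\mathbf x)=pv$, so that $v$ is a complement. Suppose that $v'\ne v$ is another. By (3),
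$$qv=e(\mathbf y),\qquad pv'=e(\mathbf z),\qquad h(\mathbf y)=h(\mathbf z)=t.$$
Both monomials differ from $pv$, so $\mathbf y,\mathbf z\ne\mathbf x$.

Let $S$ be the support of $\deg p$. The monomials $e(\mathbf x)$ and $e(\mathbf y)$ share the factor $v$, so $\mathbf x$ and $\mathbf y$ agree on $X_j$ for every $j\notin S$. Likewise $\mathbf x$ and $\mathbf z$ agree on $X_j$ for every $j\in S$. Thus no scope meets both $\Delta(\mathbf x,\mathbf y)$ and $\Delta(\mathbf x,\mathbf z)$. This contradicts the isolation of $\mathbf x$, and (∗) follows.

*Step 3: the ranking.* Let $g(p)=1$ if $p$ divides $e(\mathbf x)$ for some $\mathbf x\in G$, and let $g(p)=0$ otherwise. Define
$$\operatorname{key}(p)=(w(p),g(p)).$$
Let $p$ and $q$ have the same degree, and let $pu$ be multilinear. We show that
$$\operatorname{key}(p)\le\operatorname{key}(q)\ \Longrightarrow\ \operatorname{key}(pu)\le\operatorname{key}(qu).\tag{4}$$
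This is clear if $p=q$ or $w(p)<w(q)$. In the remaining case $p$ and $q$ are tied and $g(p)\le g(q)$, and we need $g(pu)\le g(qu)$.

Suppose that $g(pu)=1$, say $puv=e(\mathbf x)$ with $\mathbf x\in G$. Then $g(p)=1$, so $g(q)=1$, say $qv'=e(\mathbf y)$ with $\mathbf y\in G$. Both $uv$ and $v'$ are complements of $p$ and $q$. By (∗), $v'=uv$. Hence $qu$ divides $e(\mathbf y)$, so $g(qu)=1$. This proves (4).

Define $\preceq_G$ by comparing keys in every multilinear degree except the full one. The full monomials form two classes: an upper class with key at least $(T,1)$, and a lower class containing the rest.

If $p$ is not full, then (2) follows from (4), because the class of a full monomial is a monotone function of its key. If $p$ is full, then $u=1$ and (2) is trivial. Thus $\preceq_G$ is a ranking.

*Step 4: the two properties.* The monomial $e(\mathbf x)$ is in the upper class exactly when $h(\mathbf x)>t$ or $\mathbf x\in G$. Since $G\ne\emptyset$, some tuple reaches that class. This proves property 1.

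For property 2, take distinct multilinear monomials $p,q$ of the same degree.

Suppose that they are full. The class of $p$ can depend on $G$ only if $p=e(\mathbf x)$ with $\mathbf x\in L$, and then it depends only on whether $\mathbf x\in G$. The same holds for $q$.

Suppose that they are not full. Their weights decide the comparison unless they are tied. If they are tied and neither divides any $e(\mathbf x)$ with $\mathbf x\in L$, then $g(p)=g(q)=0$ for every $G$. Otherwise, by (∗), they have a unique complement $v$, which does not depend on $G$. By (3), we can write $pv=e(\mathbf x)$ and $qv=e(\mathbf y)$. Then $g(p)=1$ exactly when $\mathbf x\in G$, and $g(q)=1$ exactly when $\mathbf y\in G$. We take $P=\{\mathbf x,\mathbf y\}\cap L$. ∎

Let $R_G$ be the finite semiring that Lemma 2 gives for $\preceq_G$ and $K=m$. The *planted instance* over $R_G$ has the class of $e_{j,\mathbf z}$ as its entry $\phi_j(\mathbf z)$. Its product takes at most two values, and
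$$c_\phi=\{\mathbf x:h(\mathbf x)>t\}\cup G,\tag{5}$$
where the union is disjoint.

**Example 1.** Let $n\ge2$ and let the scopes be all pairs of variables. No two non-empty sets are separated, so every tuple is isolated for $h=0$. By (5), every non-empty subset of $\Omega_V$ is the solution set of a product of binary factors over some finite semiring that is cancellative up to squares.

## 5 Lower bounds for generic algorithms

To apply the planting lemma to sparse schemes we need many isolated tuples on one level of $h$. We obtain them from a random choice of $h$, and then derive the lower bound and its consequences.

### 5.1 Finding many isolated tuples

Define
$$\pi=\sum_{(A,B)}\ \prod_{i\in A\cup B}(|D_i|-1),\qquad\Lambda=\max\left\{\frac{\tau}{n2^{n+2}},\ \frac{|\Omega_V|}{4n\sqrt\pi}\right\}.$$
The sum ranges over ordered pairs of separated sets, which may be empty. The first term of $\Lambda$ is useful for large domains, and the second for small ones.

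The next proof combines two familiar counting arguments. One is in the style of the Gilbert–Varshamov bound. The other parallels the deletion argument of Erdős and Füredi [8] for acute sets, where the constant $2/\sqrt3$ also appears.

**Lemma 4.** *There are an additive function $h:\Omega_V\to\mathbb Z$ and an integer $t$ such that $h^{-1}(t)$ contains at least $\Lambda$ isolated tuples.*

*Proof.* Choose all the values $h_i(v)$, $v\in D_i$, independently and uniformly from $\{0,\dots,N-1\}$. For $\mathbf y\ne\mathbf x$, the event $h(\mathbf y)=h(\mathbf x)$ depends only on the functions $h_i$ with $i\in\Delta(\mathbf x,\mathbf y)$. Its probability is at most $1/N$, as we see by fixing every value except one such $h_i(y_i)$.

We give two choices of $N$ for which each $\mathbf x$ is isolated with probability at least $1/2$.

First, let $\mu=|\Omega_V|/\tau$, which is an integer, and take $N=2^{n+1}\mu$. If $\mathbf x$ is not isolated, then by Lemma 1 there is $\mathbf y\ne\mathbf x$ with $h(\mathbf y)=h(\mathbf x)$ and $|\Omega_{\Delta(\mathbf x,\mathbf y)}|\le\mu$. There are at most $2^n$ choices of the difference set, and at most $\mu$ tuples for each. So the probability is at most $2^n\mu/N=1/2$.

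Second, take $N=\lceil\sqrt\pi\,\rceil\le2\sqrt\pi$. There are at most $\pi/2$ unordered pairs $\{\mathbf y,\mathbf z\}$ for which $\Delta(\mathbf x,\mathbf y)$ and $\Delta(\mathbf x,\mathbf z)$ are non-empty and separated. Separated sets are disjoint, so the events $h(\mathbf y)=h(\mathbf x)$ and $h(\mathbf z)=h(\mathbf x)$ are independent. Hence $\mathbf x$ fails to be isolated with probability at most $\pi/(2N^2)\le1/2$.

In either case some $h$ has at least $|\Omega_V|/2$ isolated tuples. It takes at most $nN$ values, so one level contains at least $|\Omega_V|/(2nN)$ of them. The two choices of $N$ give the two terms of $\Lambda$. ∎

### 5.2 The lower bound for every scheme

**Theorem 2.** *Let $H$ be any scheme, and let $\mathcal C$ be the class of finite semirings that are cancellative up to squares.*

1. *Every generic algorithm for $H$ that computes the parity of $|c_\phi|$ and is correct on $\mathcal C$ makes at least $(\Lambda-1)/2$ comparisons. The same bound therefore holds for counting and for the complete SFP.*
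2. *The instances of $H$ over $\mathcal C$ have at least $2^{\Lambda-1}$ distinct solution sets.*

*Proof.* Take $h$ and $t$ from Lemma 4, and let $L$ be the set of isolated tuples in $h^{-1}(t)$. Fix $\mathbf x_0\in L$. Consider the planted instances for the $2^{|L|-1}$ sets $G$ with $\mathbf x_0\in G\subseteq L$. By (5), their solution sets are distinct, which proves statement 2.

Suppose that an algorithm makes at most $Q$ comparisons, and fix its random bits. On a planted instance, each register holds $0$ or the class of a monomial. That monomial is determined by the outcomes of the earlier comparisons.

By the definition of $R_G$, a comparison is independent of $G$ unless it involves two multilinear monomials of the same degree. In that case Lemma 3 allows us to answer it with at most two membership queries to $G$. So the whole run can be simulated with at most $2Q$ membership queries.

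Choose $G$ uniformly at random, and suppose that $2Q<|L|-1$. Every run leaves some tuple of $L\setminus\{\mathbf x_0\}$ unqueried. By (5), changing the membership of that tuple changes the parity of $|c_\phi|$. The answer is therefore right with probability exactly $1/2$.

This holds for every choice of the random bits, which contradicts correctness with probability $2/3$ on each instance. Hence $2Q\ge|L|-1\ge\Lambda-1$. ∎

Statement 1 allows any number of multiplications. Statement 2 does not refer to an algorithm. It shows that any encoding of solution sets that can be decoded without access to the semiring needs $\Lambda-O(1)$ bits in the worst case.

The semirings $R_G$ grow with the scheme. This is unavoidable: over one fixed finite semiring, solutions can be counted on a join tree by recording how many partial tuples attain each value.

**Corollary 1.** *Fix the scopes, and let all domains have size $d\to\infty$. On any class of semirings containing $\mathcal C$, the optimal number of operations of a generic algorithm is*
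$$\Omega(d^\kappa)\qquad\text{and}\qquad O(d^\kappa\log d),$$
*both for counting and for the complete SFP. In particular, this holds on the class of square ordered semirings.*

*Proof.* Apply Theorems 1 and 2 with $\tau=d^\kappa$, and Proposition 1. ∎

For the complete SFP, both ends of this range are attained by suitable scopes (Appendix B). Table 1 compares $\kappa$ with the exponent in (1). Its last column follows from Lemma 1, since two non-empty separated sets must omit at least one vertex of a path and at least two vertices of a cycle, and two intervals attain these bounds.

| Scopes | Exponent achieved in [16] when $ac=bc\ne0\Rightarrow a=b$ | Optimal exponent when $ac=bc\ne0\Rightarrow a^2=b^2$ |
|---|---|---|
| $n$ singletons | $1$ | $\lceil n/2\rceil$ |
| Edges of a path on $n\ge2$ vertices | $2$ | $\lceil(n+1)/2\rceil$ |
| Edges of a cycle on $n\ge3$ vertices | $3$ | $\lceil n/2\rceil+1$ |
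| Arbitrary | $\mathrm{tw}+1$ | $\kappa$ |

Table 1: Exponent of $d$ in the number of semiring operations of generic algorithms for the complete SFP.

### 5.3 Boolean variables

We now fix the domains and let the number of variables grow. For $0\le k<n$, let $H_{n,k}$ be the scheme on $n$ Boolean variables with scopes $\{i,\dots,i+k\}$, $1\le i\le n-k$. It has treewidth $k$. Let $\alpha_k$ be the solution in $(2,3]$ of
$$\alpha=2+\alpha^{-k}.$$

**Corollary 2.** *On any class of semirings containing $\mathcal C$, the optimal number $Q$ of operations of a generic algorithm for $H_{n,k}$, for counting or for the complete SFP, satisfies*
$$\frac1{16n}\left(\frac2{\sqrt{\alpha_k}}\right)^n-\frac12\ \le\ Q\ \le\ O\big(n\,2^{(n+k)/2}\big).$$
*For $k=\lceil\log_2n\rceil$, it lies between $\Omega(2^{n/2}/n)$ and $O(n^{3/2}2^{n/2})$.*

*Proof.* Lemma 5 in Appendix A gives $\pi\le4\alpha_k^n$, so the lower bound follows from Theorem 2.

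The first $\lfloor(n-k)/2\rfloor$ variables are separated from the last $\lfloor(n-k)/2\rfloor$. Hence $\kappa\le\lceil(n+k)/2\rceil$ by Lemma 1, and Theorem 1 gives the upper bound.

For $k=\lceil\log_2n\rceil$ we have $2^k<2n$ and $\alpha_k\le2+1/n$. Thus $\alpha_k^{n/2}\le\exp(1/4)\,2^{n/2}$, and the last claim follows. ∎

For $k=0,1,2$, the base $2/\sqrt{\alpha_k}$ exceeds $1.154$, $1.287$ and $1.346$, respectively. It tends to $\sqrt2$ as $k$ grows. For all $k=O(\log n)$, the bound (1) for weakly multiplicatively cancellative semirings is polynomial in $n$.

## 6 A conditional lower bound over one explicit semiring

The instances of Section 5 hide information in the order of the semiring. One might hope that the difficulty disappears when the semiring is fixed and the algorithm can read the representations of its elements. In this section we show that, under SETH, it does not.

We replace the random level set by an integer Reed–Solomon code, and we describe $G$ by a circuit. Running times refer to a random access machine. SETH implies that there is no $\delta>0$ for which satisfiability of Boolean circuits $\Gamma$ with $\nu$ inputs can be decided in time $2^{(1-\delta)\nu}|\Gamma|^{O(1)}$. This is the only consequence of SETH that we use.

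**Theorem 3.** *There is a countable semiring $R^*$, cancellative up to squares, whose elements are represented by strings (not uniquely) so that multiplication and comparison take polynomial time, and which has the following property.*

*Fix any list of scopes in which each scope has fewer than $\kappa$ variables. Consider instances over $R^*$ with domain size $d$ and entries of length at most $s$.*

1. *Their solutions can be counted in time $d^\kappa(s+\log d)^{O(1)}$.*
2. *If they can be counted in time $d^{\kappa-\varepsilon}s^{O(1)}$ for some $\varepsilon>0$, then for some $\delta>0$ the satisfying assignments of any Boolean circuit $\Gamma$ with $\nu$ inputs can be counted in time $2^{(1-\delta)\nu}|\Gamma|^{O(1)}$. In particular, SETH fails.*

The hypothesis on the scopes excludes only the case in which an input table already has $d^\kappa$ entries.

*Proof.* We define a family of planted rankings, merge them into one semiring, check that its operations are efficient, and give the reduction.

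*The planted rankings.* A *specification* $\sigma$ consists of a list of $m$ scopes on $n$ variables, an integer $\ell\ge1$, and a Boolean circuit $\Gamma$ with $\kappa\ell$ inputs. We encode it as a string padded to length at least $2^m+n+\ell$. Thus $\kappa$ can be computed in time polynomial in $|\sigma|$.

Give every variable the domain $\{0,\dots,d-1\}$, where $d=2^{\ell+n}$. Define the additive function
$$h(\mathbf x)=\left(\sum_{k=0}^{\kappa}(-1)^k\binom\kappa kx_{i+k}\right)_{1\le i\le n-\kappa},$$
and let $t=\mathbf0$ and $L=h^{-1}(\mathbf0)$. A tuple of $\Omega_V$ lies in $L$ exactly when it lists the values at $1,\dots,n$ of a rational polynomial of degree less than $\kappa$.

Two distinct tuples of $L$ therefore agree on fewer than $\kappa$ variables, and so differ on more than $n-\kappa$. By Lemma 1, two sets of that size cannot be separated. Hence every tuple of $L$ is isolated.

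Read an input of $\Gamma$ as a vector $a=(a_0,\dots,a_{\kappa-1})$ with $0\le a_k<2^\ell$, and put
$$x^a_i=\sum_{k=0}^{\kappa-1}a_k\binom ik\qquad(1\le i\le n).$$
We have $0\le x_i^a\le(2^\ell-1)2^n<d-1$, so $\mathbf x^a\in L$. These tuples are distinct, because $\kappa\le n$ and the binomial polynomials are linearly independent. They also differ from $\mathbf x^*=(d-1,\dots,d-1)\in L$. Apply Lemma 3 to
$$G_\sigma=\{\mathbf x^*\}\cup\{\mathbf x^a:\Gamma(a)=1\},$$
choosing $o(i)$ to be the least admissible index.

*The semiring.* Let $I$ consist of all pairs $(\sigma,j)$, with $j$ the index of a scope of $\sigma$, in lexicographic order. Use separate letters $e_{\sigma,j,\mathbf z}$ for each specification.

In a multilinear degree that involves one specification, use the ranking just constructed. In a multilinear degree that involves several, make all monomials equivalent. Condition (2) holds. Indeed, if $pu$ involves several specifications then $pu$ and $qu$ are equivalent, and otherwise Lemma 3 applies.

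Let $R^*$ be the semiring of Lemma 2 with $K=\infty$. We represent an element by the symbol $0$ or by a list of letters. Each letter is written as $(\sigma,j,\mathbf z)$, with $\mathbf z$ in binary.

*The operations.* Multiplication of non-zero elements is concatenation. Degrees and weights can be computed and compared in polynomial time. It remains to evaluate $g(p)$ whenever a comparison needs it. Here $p$ is multilinear and belongs to one specification. Let $S$ be the set of scope indices occurring in $p$.

Suppose that $|X_S|\ge\kappa$, which includes the case of full monomials. If the letters of $p$ disagree on a variable, then $g(p)=0$. Otherwise they assign values to at least $\kappa$ variables. Interpolation through $\kappa$ of these values gives the only candidate for a tuple $\mathbf x\in L$ such that $p$ divides $e(\mathbf x)$. We check that the candidate agrees with $p$ and lies in $G_\sigma$. This requires linear algebra over $\mathbb Q$ and at most one evaluation of $\Gamma$.

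Suppose that $|X_S|<\kappa$. Then $p$ is not full, so $g(p)$ is needed only when $p$ is compared with a tied monomial $q$. By the definition of $\kappa$, we have $|X_{\bar S}|\ge\kappa$. If $pv=e(\mathbf x)$ with $\mathbf x\in L$, then (3) gives $qv=e(\mathbf y)$ with $\mathbf y\in L$. The tuples $\mathbf x$ and $\mathbf y$ would be distinct and would agree on $X_{\bar S}$, which is impossible. So $g(p)=0$, and likewise $g(q)=0$.

Thus comparisons take polynomial time.

*The two statements.* Split-And-Sort forms only products of at most $m$ entries, and $|c_\phi|=\sum_{\mathbf z,i}J(\mathbf z,i)$. This proves statement 1.

For statement 2, take a circuit with $\nu$ inputs and let $\ell=\lceil\nu/\kappa\rceil$. Add fewer than $\kappa$ unused inputs to obtain a circuit $\Gamma$ with $\kappa\ell$ inputs. This multiplies the number of satisfying assignments by a known power of two.

Let $\sigma$ be the resulting specification, and form the instance $\phi_j(\mathbf z)=e_{\sigma,j,\mathbf z}$. Since the scopes are fixed, $d=O(2^{\nu/\kappa})$ and $s=|\Gamma|^{O(1)}$. The tables have at most $md^{\kappa-1}$ entries in total, and each entry can be written in polynomial time. By Lemma 3,
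$$|c_\phi|=|\{\mathbf x:h(\mathbf x)>\mathbf0\}|+1+|\{a:\Gamma(a)=1\}|.$$
The first two terms depend only on the scopes and on $\ell$. We obtain their sum by running the counting algorithm a second time, with $\Gamma$ replaced by a circuit that always outputs $0$. The difference of the two answers is the number of satisfying assignments of $\Gamma$.

The total time is $2^{(1-\delta)\nu}|\Gamma|^{O(1)}$, with $\delta=\min\{\varepsilon,1\}/\kappa$. ∎

## 7 Conclusions

The conditions in [16] describe when two join tree algorithms find all solutions. We have shown that no change of generic algorithm extends their treewidth bound to all square ordered semirings, or even to the finite semirings in which $ac=bc\ne0$ implies $a^2=b^2$. On these classes, and for every fixed list of scopes, splitting the factors once and sorting is optimal up to a logarithmic factor. Under SETH, the same exponent is optimal for arbitrary counting algorithms over one explicit semiring, whenever it exceeds the size of every scope.

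Two gaps remain. We have not determined which lists of scopes require the logarithmic factor. For Boolean chains of fixed width $k$, the base of the exponential cost lies between $2/\sqrt{\alpha_k}$ and $\sqrt2$, and we do not know its exact value.

## Appendix A. Separated pairs in a chain

We prove the estimate used in Corollary 2.

**Lemma 5.** *For the scheme $H_{n,k}$ we have $\pi\le4\alpha_k^n$.*

*Proof.* Write $\alpha=\alpha_k$. Two variables share a scope exactly when their distance is at most $k$. Hence $\pi$ counts the words of length $n$ over $\{\mathtt A,\mathtt B,\mathtt o\}$ in which every $\mathtt A$ is at distance more than $k$ from every $\mathtt B$.

Let $f_\ell$ count such words of length $\ell$ that begin with $\mathtt A$. By symmetry, it also counts those that begin with $\mathtt B$. Put $\gamma_i=1$ for $i\le k$, and $\gamma_i=2$ for $i>k$. Classifying words by the distance to the next letter other than $\mathtt o$, if there is one, gives
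$$f_\ell=1+\sum_{i=1}^{\ell-1}\gamma_if_{\ell-i}.$$
The definition of $\alpha$ gives
$$\sum_{i\ge1}\gamma_i\alpha^{-i}=\frac{1+\alpha^{-k}}{\alpha-1}=1.$$
By induction, $f_\ell\le\sum_{i=1}^{\ell}\gamma_i\alpha^{\ell-i}\le\alpha^\ell$. Finally, classifying words by their first letter other than $\mathtt o$, and using $\alpha\ge2$,
$$\pi=1+2\sum_{\ell=1}^nf_\ell\le1+\frac{2\alpha(\alpha^n-1)}{\alpha-1}\le4\alpha^n.\qquad∎$$

## Appendix B. The logarithmic factor

We show that, for the complete SFP, neither bound of Corollary 1 can be improved for all lists of scopes.

**Proposition 2.** *On any class of semirings containing $\mathcal C$, the optimal generic cost of the complete SFP is $\Theta(d\log d)$ for the scopes $\{1\},\{2\}$, where $\kappa=1$. It is $\Theta(d^2)$ for the scopes $\{1\},\{2\},\{3\}$, where $\kappa=2$.*

*Proof.* Corollary 1 gives the first upper bound and the second lower bound.

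For two variables, let $\theta$ be a permutation of the common domain. Put $h(\mathbf x)=x_1-\theta(x_2)$ and $t=0$. Distinct tuples of $L=h^{-1}(0)$ differ in both variables, so all tuples of $L$ are isolated. With $G=L$, equation (5) gives
$$c_\phi=\{\mathbf x:x_1\ge\theta(x_2)\}.$$
These $d!$ sets are distinct. For fixed random bits, an algorithm making at most $Q$ comparisons has at most $3^Q$ possible outputs. Averaging over $\theta$ gives $3^Q\ge\frac23d!$, so $Q=\Omega(d\log d)$.

For three variables, sort the three tables and let $M$ be the product of their maxima. For each value of $x_3$, the product is non-increasing along each of the other two sorted lists. One pass, as in step 4 of Algorithm 1, finds the pairs at which it equals $M$ with $O(d)$ operations. The total is $O(d^2)$. ∎
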